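# Critical Censoring Rates for Normal Linear Regression with a Right-Censored Covariate: Minimax and Efficient Estimation under Outcome-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outcome is regressed on the time to a clinical event, most event times may be right-censored. We determine how the censoring rate limits every estimator of the slope. The setting is normal linear regression with a positive slope bounded away from zero. Censoring is independent of the covariate given the outcome, and the covariate density is unknown, bounded, compactly supported and bounded below near the origin. Let $p=n^{-\nu}$, $0\le\nu<1$, be the uncensored fraction. The minimax rate is $(np^5)^{-1/2}$ until $p$ falls to $n^{-1/5}$. It then becomes logarithmic and changes again at $p=n^{-1/3}$; we find the exact order in each phase. If censoring is monotone in the outcome, the first transition disappears and the polynomial rate is $(np^3)^{-1/2}$. One estimator attains all these rates without a censoring model, and knowing the censoring distribution improves none of them. Once $p\le n^{-1/3}$, uniform consistency over bounded densities is impossible even with the true weights, but any Hölder smoothness restores it. When follow-up shrinks and information grows at polynomial rates, we also obtain the exact local minimax constant. It is attained by a Cox regression with an offset and, under outcome-independent censoring, by complete case least squares.

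**Keywords:** Censored covariate; Outcome dependent; Minimax rate; Phase transition; Efficiency.

## 1. Introduction

Many studies of progressive disease ask how a clinical score changes as a patient approaches onset. The score is recorded for everyone, but onset is seen only in those who reach it while under observation. Time to onset is then a right-censored covariate. The same structure occurs with maternal age at dementia onset (Atem and others, 2017) and with the length of unemployment (Lv and others, 2017). Censoring is often heavy: in the PREDICT-HD analysis of Vazquez and others (2025), 184 of 833 participants reached mild cognitive impairment.

We study the model

$$Y=\alpha+\beta X+\epsilon,\qquad \epsilon\sim\mathrm{Normal}(0,\sigma^2),\qquad \epsilon\perp\!\!\!\perp X,\qquad C\perp\!\!\!\perp X\mid Y. \tag{1}$$

Here $X$ is the time from measurement of $Y$ to onset and $C$ is the time to study exit. The data are $n$ independent copies of $(Y,W,\Delta)$, with $W=\min(X,C)$ and $\Delta=I(X\le C)$. The law of $C$ may depend on $Y$ in any way.

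Existing estimators rely on two nuisance distributions. Inverse probability weighting (IPW) models the censoring time (Matsouaka and Atem, 2020), and maximum likelihood models the covariate. Vazquez and others (2025) developed augmented IPW and likelihood estimators and proposed choosing between them by the censoring rate. They recommend likelihood below about 60% and weighting above it, where censoring times are plentiful. Han and others (2026) then gave a doubly robust and semiparametrically efficient estimator, assuming that $X$ and $C$ have the same range. Related theory for outcome-independent censoring is in Lee and others (2025) and Zhang and others (2025).

These results hold the data distribution fixed, so the censoring rate enters only through constants. They do not say how much censoring a study of a given size can bear, or which nuisance distribution is worth knowing when censoring is heavy.

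We answer both questions by letting the uncensored fraction $p$ depend on $n$. We assume that the slope is positive and bounded away from zero. We also assume that $X$ has a compactly supported density that is bounded below near zero and has Hölder smoothness $s\ge0$, where $s=0$ means only boundedness. Table 1 gives the minimax rates, with

$$h_n=(\log\log n/\log n)^2 .$$

| Uncensored fraction $p=n^{-\nu}$ | Any dependence on $Y$ | Monotone dependence on $Y$ |
|---|---|---|
| $0\le\nu<1/5$ | $(np^5)^{-1/2}$ | $(np^3)^{-1/2}$ |
| $1/5\le\nu<1/3$ | $h_n^{s+2}$ | $(np^3)^{-1/2}$ |
| $1/3\le\nu<1$ | $h_n^{s}$ | $h_n^{s}$ |

**Table 1. Minimax rates for the slope.** Every entry is the same whether the censoring distribution is known or unknown.

Thus there are two critical censoring rates, $1-n^{-1/5}$ and $1-n^{-1/3}$. The first exists only because censoring can depend on the outcome. Beyond the second, exact knowledge of the censoring distribution does not give uniform consistency, while Hölder continuity of the covariate density does. For short follow-up with enough information, we also find the exact efficiency bound for each censoring mechanism. It equals the information in the uncensored observations alone.

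Vanishing observed fractions have been studied in rare-event logistic regression (Wang, 2020) and semi-supervised mean estimation (Zhang, Chakrabortty and Bradic, 2023). There, the effective number of cases or labels sets the rate. Here the number of events, $np$, can overstate the information by a power of $n$. The rate $(np^3)^{-1/2}$ is elementary for least squares on an interval of length $p$. What needs proof is that the censored majority cannot improve it before the critical rate and can afterwards.

Our proofs use moment matching for normal mixtures (Wu and Yang, 2020) and polynomial deconvolution of compactly supported densities (Meister, 2007). Boundary estimation from noisy data has been studied by Goldenshluger and Tsybakov (2004), Delaigle and Gijbels (2006), and Kneip and others (2015). We prove the version that we need.

Section 2 gives the lower bounds and Section 3 the estimators. Section 4 relates the results to Huntington disease, and Section 5 discusses their scope. All proofs are in the Supplementary Material.

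## 2. A cautionary note on modeling the censoring distribution

### 2.1 Model and notation

Write $\theta=(\alpha,\beta,\sigma^2)$, let $f$ be the density of $X$, and let $\pi(x\mid y)=\mathrm{pr}(C\ge x\mid Y=y)$. We call $\pi$ the *censoring mechanism*. It need not be continuous or positive, and $C$ may take any value in $[0,\infty]$. We assume the following.

**(A1)** $\theta\in\Theta$, a compact rectangle in $\mathbb R\times(0,\infty)^2$ with nonempty interior.

**(A2)** $f\in\mathcal F_s$, the class of densities with support in $[0,T]$, $f\ge c_0>0$ on $[0,2]$, and $\|f\|_s\le L$.

For $s>0$, $\|f\|_s$ is the Hölder norm on $[0,\infty)$. It bounds the derivatives of order less than $s$, and the Hölder constant of the highest of them with exponent $s-\lceil s\rceil+1$. For $s=0$ it is the supremum norm. The number 2 only fixes the unit of time. We take $\Theta$ and $\mathcal F_s$ as known, and suppose that some density that is infinitely differentiable on $[0,\infty)$ meets the three restrictions in (A2) strictly.

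Let $\mathcal P(p)$ be the set of laws satisfying (1), (A1) and (A2) whose censoring rate is at most $1-p$. Let $\mathcal P^{\rm mon}(p)$ be the subset in which $\pi(x\mid y)$ is monotone in $y$, in the same direction for all $x$. Monotone mechanisms include outcome-independent censoring and the Weibull accelerated failure time model

$$C=\tau\exp(a_YY)\,C_0,\qquad C_0\text{ Weibull and independent of }(X,Y), \tag{2}$$

used by Vazquez and others (2025).

With $\phi_\sigma$ the $\mathrm{Normal}(0,\sigma^2)$ density, define

$$g(y,x)=\phi_\sigma(y-\alpha-\beta x)f(x),\qquad D(y,x)=\int_x^\infty g(y,u)\,du,\qquad \lambda(x\mid y)=\frac{g(y,x)}{D(y,x)} .$$

Then $f_Y(y)=D(y,0)$ is the outcome density and $\lambda$ is the hazard of onset given the outcome. The joint density factors as

$$g(y,x)=\lambda_0(x)\exp\{\eta^{\rm T}\xi(y,x)\},\qquad \eta=\sigma^{-2}(\beta,\alpha,1)^{\rm T},\qquad \xi(y,x)=(xy,\,y,\,-y^2/2)^{\rm T}, \tag{3}$$

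where $\lambda_0$ is an unknown function. The slope is $\beta=\eta_1/\eta_3$.

### 2.2 Limits that a correct censoring model does not remove

Fix $\varepsilon>0$. For sequences $p_n$ in the ranges shown, define

$$r_n=\begin{cases}(np_n^5)^{-1/2},& n^{-1/5+\varepsilon}\le p_n\le1,\\ h_n^{s+2},& n^{-1/3+\varepsilon}\le p_n\le n^{-1/5},\\ h_n^{s},& n^{-1+\varepsilon}\le p_n\le n^{-1/3},\end{cases}\qquad r_n^{\rm mon}=\begin{cases}(np_n^3)^{-1/2},& n^{-1/3+\varepsilon}\le p_n\le1,\\ h_n^{s},& n^{-1+\varepsilon}\le p_n\le n^{-1/3}.\end{cases}$$

As $\varepsilon$ varies, these ranges cover every fixed censoring rate below one and every power law in Table 1.

**Proposition 1.** *There is $c>0$ such that the following hold for all large $n$.*

*(i) $\mathcal P(p_n)$ contains two laws with the same $\pi$ and with $\mathrm{pr}(\Delta=1)\asymp p_n$, such that every estimator $\check\beta$ has $\mathrm{pr}(|\check\beta-\beta|\ge cr_n)\ge1/4$ under at least one of them.*

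*(ii) The same holds for $\mathcal P^{\rm mon}(p_n)$ and $r_n^{\rm mon}$, with $\pi$ free of $y$.*

*(iii) If $p_n\le n^{-\varepsilon}$, the mechanism in (ii) may instead be (2), with $\tau\asymp p_n$ and any fixed $a_Y$ and Weibull law. The constant $c$ then depends on these choices.*

Because the two laws share $\pi$, the bounds apply to estimators that use the true weights.

The exponents can be read from (3). Suppose that participants are followed for a time $\tau$, and only if their outcome lies in a band of width $d$, so that $p\asymp\tau d$. On this rectangle the interaction term in (3) varies by $\tau d$ and the quadratic term by $d^2$, after lower-order terms are removed. The information is therefore about $np^3$ for $\eta_1$ and $npd^4$ for $\eta_3$. The latter is $np^5$ when $\tau\asymp1$. A monotone mechanism cannot confine follow-up to a narrow band.

## 3. Rate-optimal and efficient estimators for outcome-dependent censoring

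### 3.1 A weighted likelihood estimator for lower censoring rates

We fit the law of $Y$ given $X$ on the region where participants are actually at risk. Split the sample into halves of size $n_0=\lfloor n/2\rfloor$. Divide the outcome axis into bins $B_j=[jb,(j+1)b)$ with midpoints $y_j$, where $b=1/\lceil\sqrt n\rceil$.

Let $R_j^0(x)$ count the participants in the first half with $Y\in B_j$ and $W\ge x$. For $0\le x\le1$ and integers $l$, put

$$\omega_j(x)=\frac{R_j^0(x)}{n_0b}\,I\{R_j^0(x)\ge n^{1/10}\},\qquad m_l=\sum_{B_j\subset[l,l+1)}b\int_0^1\omega_j(x)\,dx .$$

Choose the integer $i$ that maximizes $\exp(|i|^{3/2})m_i$, taking $i=0$ if all $m_l$ vanish. Keep only the bins in $[i-1,i+2)$.

In the second half, let $n_j$ be the number of participants in $B_j$, and let $\widehat F_j$ be their Kaplan–Meier estimate of the distribution of $X$. Let $\widehat\eta$ maximize

$$\ell(\eta)=\sum_j\frac{n_j}{n_0}\int_0^1\omega_j(x)\Big[\eta^{\rm T}\xi(y_j,x)-\log\sum_l\omega_l(x)e^{\eta^{\rm T}\xi(y_l,x)}\Big]d\widehat F_j(x)$$

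over the values allowed by $\Theta$. Its accuracy is measured by the observable matrix $\Omega$ and number $\Omega_1$ defined by

$$v^{\rm T}\Omega v=\int_0^1\min_a\sum_jb\,\omega_j(x)\{v^{\rm T}\xi(y_j,x)-a\}^2dx,\qquad \Omega_1=\min_{v:\,v_1=1}v^{\rm T}\Omega v .$$

### 3.2 Deconvolution estimators for higher censoring rates

Every outcome, censored or not, is a noisy draw of $\alpha+\beta X$. The density of $\alpha+\beta X$ jumps at $\alpha$ from zero to $f(0)/\beta$. This jump and the noise variance can be estimated from the outcomes alone.

Let $(\widetilde\theta,\widetilde f)$ be any member of $\Theta\times\mathcal F_s$ whose first $\lfloor\log n/(10\log\log n)\rfloor$ moments of $Y$ differ from the sample moments by less than $n^{-1/4}$. If there is none, use a fixed member. Choosing from a countable subset with dense moment vectors makes this rule measurable.

Early onsets estimate $f(0)$ itself. Put $d_n=\exp\{-(\log n)^{2/3}\}$. Among the outcome intervals $[jd_n,(j+1)d_n)$, let $B$ contain the most observed onsets by time $d_n$, and let $y_B$ be its midpoint. With $0/0=0$, set

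$$\widehat f(0)=\frac{\sum_jI(Y_j\in B,\ \Delta_j=1,\ W_j\le d_n)}{\sum_jI(Y_j\in B)\min(W_j,d_n)}\cdot\frac{\sum_jI(Y_j\in B)}{nd_n\,\phi_{\widetilde\sigma}(y_B-\widetilde\alpha)} .$$

Dividing $\widehat f(0)$ by the estimated height of the jump gives the slope.

The data choose among the three estimators. With $a_n=\exp\{(\log n)^{4/5}\}$, define

$$\widehat\beta=\begin{cases}\widehat\eta_1/\widehat\eta_3,& n\lambda_{\min}(\Omega)\ge a_n,\\ \widehat\eta_1\widetilde\sigma^2,& n\lambda_{\min}(\Omega)<a_n\le n\Omega_1,\\ \widetilde\beta\,\widehat f(0)/\widetilde f(0),&\text{otherwise},\end{cases} \tag{4}$$

truncated to the range allowed by $\Theta$. Here $\lambda_{\min}$ is the smallest eigenvalue. The estimator uses neither $\pi$ nor $p_n$, and does not need to know whether censoring is monotone.

**Theorem 1.** *Assume (1), (A1) and (A2), and let $p_n$ lie in a range on which $r_n$ is defined. Then*

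$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal P(p_n)}\mathrm{pr}\big(|\widehat\beta-\beta|>Mr_n\big)=0 .$$

*The same holds with $\mathcal P^{\rm mon}(p_n)$ and $r_n^{\rm mon}$. Hence $r_n$ and $r_n^{\rm mon}$ are the minimax rates, whether $\pi$ is known or unknown.*

These rates also hold with an added term $\beta_Z^{\rm T}Z$ and $C\perp\!\!\!\perp X\mid(Y,Z)$. For this, $Z$ must take a fixed finite number of values with probabilities bounded below, and each stratum must satisfy the assumptions (Section S3.4).

### 3.3 An efficient estimator for short follow-up

Theorem 1 concerns the worst mechanism with a given censoring rate. When censoring is heavy because follow-up is short, we can find the exact constant for each mechanism.

Fix $\theta_0$ in the interior of $\Theta$. Fix a density $f_0$ that is Lipschitz on $[0,\infty)$ and meets the restrictions of $\mathcal F_0$ strictly. Let

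$$\mathcal N_n=\{(\theta,f)\in\Theta\times\mathcal F_0:\ |\theta-\theta_0|+\|f-f_0\|_0\le(\log n)^{-2}\}.$$

For a sequence of mechanisms $\pi_n$, define

$$J_n=E\big[\Delta\,\mathrm{var}\{\xi(Y,X)\mid X,\Delta=1\}\big],\qquad V_n(\theta)=\dot\beta^{\rm T}(nJ_n)^{-1}\dot\beta,\qquad \dot\beta=\sigma^2(1,0,-\beta)^{\rm T},$$

where $J_n$ is computed under $(\theta_0,f_0,\pi_n)$. Put $M_n=(\log n)^{2/3}$, and assume that for some known $\varepsilon\in(0,1)$:

**(B1)** $n\sup_{|y|\le M_n}\mathrm{pr}(C>n^{-\varepsilon}\mid Y=y)\to0$.

**(B2)** $n\lambda_{\min}(J_n)\ge n^\varepsilon$.

The Weibull mechanism (2) satisfies both conditions when $\tau=n^{-\nu}$ and $0<\varepsilon<\min(\nu,1-3\nu)$. For (B2), note that $\pi_n$ is then bounded below on $\{|y|\le1,\ x\le\tau\}$, which gives $\lambda_{\min}(J_n)\ge c\tau^3$.

By (3),

$$\lambda(x\mid y)=\lambda_0(x)\exp\{\eta^{\rm T}\xi(y,x)-\log D(y,x)\}.$$

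This is a Cox (1972) model for onset, with time-dependent covariate $\xi$ and offset $-\log D$. To estimate the offset, put $b_1=n^{-\varepsilon/2}$ and $r=\lceil4/\varepsilon\rceil$, and proceed as follows.

1. Let $\widehat f_Y$ be a kernel estimate with bandwidth $b_1$ and a bounded, compactly supported kernel of order $r$. Raise it to $1/(nb_1)$ wherever it is smaller.
2. End follow-up at time $n^{-\varepsilon}$, and at time zero for participants with $|Y|>M_n$.
3. Among those at risk at time $u$, let $\Pi(u)$ be the least squares projection matrix onto piecewise polynomials in $Y$ of degree less than $r$ on intervals of length $b_1$. With $N_l$ the onset counting processes, let $\widehat\Lambda_j(x)=\int_{[0,x)}\sum_l\Pi_{jl}(u)\,dN_l(u)$, truncated to $[0,1]$. This is the additive hazards fit of Aalen (1989).
4. Maximize the partial likelihood with offset $\widehat\Lambda_j(x)-\log\widehat f_Y(Y_j)$. Let $\widehat\beta_{\rm Cox}$ be the first coefficient divided by the third.

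**Theorem 2.** *Assume (1), (B1) and (B2), with $\theta_0$ and $f_0$ as above.*

*(i) Let $l$ be a bounded, continuous, nondecreasing function of absolute error. Every estimator $\check\beta$, even one that uses $\pi_n$, satisfies*

$$\liminf_{n\to\infty}\ \sup_{\mathcal N_n}E\,l\big\{|\check\beta-\beta|/V_n(\theta)^{1/2}\big\}\ge E\,l(|G|),\qquad G\sim\mathrm{Normal}(0,1).$$

*(ii) Along every sequence in $\mathcal N_n$, $(\widehat\beta_{\rm Cox}-\beta)/V_n(\theta)^{1/2}\to_d\mathrm{Normal}(0,1)$. This remains true if $V_n(\theta)$ is replaced by the delta-method variance from the observed partial likelihood information.*

*(iii) If $\pi_n$ is known, the same normal limit is attained from the uncensored observations alone, by maximizing*

$$\sum_j\Delta_j\Big[\eta^{\rm T}\xi(Y_j,W_j)-\log\int_{-M_n}^{M_n}\pi_n(W_j\mid y)e^{\eta^{\rm T}\xi(y,W_j)}dy\Big].$$

*If $\pi_n$ is free of $y$, it is attained by complete case least squares.*

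The criterion in (iii) is a conditional likelihood of the kind used in two-stage sampling (Breslow and Cain, 1988). By (i), no augmentation lowers its local minimax risk, although it discards almost the whole sample.

Proposition 1 and Theorem 1 also compare the value of the two nuisance models.

**Corollary 1.** *Assume (1), (A1) and (A2).*

*(i) Under monotone censoring with $p_n\ge n^{-1/3+\varepsilon}$, neither knowledge of $\pi$ nor any finite smoothness of $f$ improves the minimax rate $(np_n^3)^{-1/2}$.*

*(ii) Let $n^{-1+\varepsilon}\le p_n\le n^{-1/3}$. If $s=0$, no estimator is uniformly consistent, even under a known Weibull mechanism. If $s>0$, $\widehat\beta$ is uniformly consistent over $\mathcal P(p_n)$ without a censoring model.*

## 4. Implications for Huntington disease

In the PREDICT-HD sample of Vazquez and others (2025), $np=184$, while $np^3\approx9$ and $np^5\approx0.4$. These figures ignore constants and describe unfavorable mechanisms, so they are not standard errors for that study. They do show that the event count alone can be a poor guide to precision.

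Those authors describe causes of censoring at both ends of the outcome scale: healthier participants outlast the study, and sicker ones drop out. Follow-up that is concentrated on intermediate scores is the pattern that produces the fifth power. The matrices $\Omega$ and $J_n$ measure how far a given study is from that case.

## 5. Discussion

Heavy censoring makes censoring times plentiful, but our results show that knowing their distribution does not improve the minimax rate. The difficulty lies in the narrow range of times and outcomes over which onsets are seen. Past the second critical rate, consistency depends on regularity of the covariate density. In this nonparametric sense, the value of the two nuisance models at high censoring rates is the reverse of that suggested by Vazquez and others (2025), and the critical rate depends on the sample size.

The results do not contradict their simulations. In that design the covariate density vanishes at zero, and a fully observed age, independent of $X$, shares the slope. Neither feature is covered here.

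Our upper bounds also do not cover continuous adjustment covariates, and all results use normal errors. Theorem 1 leaves open the exact rate when $p_n$ exceeds a threshold by a factor $n^{o(1)}$, and when $np_n=n^{o(1)}$. The estimators in Section 3.2 establish what is attainable; logarithmic accuracy will rarely be enough in practice. We have not studied finite-sample performance.

# Supplementary Material

## S1. Introduction

Sections S2–S4 prove Proposition 1 and Theorems 1 and 2. Throughout, $n$ is large. The positive constants $K$ and $c$ may change from line to line and depend only on fixed quantities such as $\Theta$, $\mathcal F_s$ and $\varepsilon$.

For $0\le x\le T$, both partial derivatives of $\log\phi_\sigma(y-\alpha-\beta x)$ are bounded by $K(1+|y|)$. Together with (A2), this gives, for $0\le x\le1$,

$$\Big|\log\frac g{f_Y}\Big|+\Big|\log\frac D{f_Y}\Big|+|\partial_y\log g|+|\partial_y\log D|+\lambda\le K(1+|y|),\qquad f_Y(y)\le Ke^{-cy^2}. \tag{S1}$$

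For the bound on $\lambda$, restrict the integral defining $D$ to $[x,x+1/(1+|y|)]$. Since $\pi$ is nonincreasing in $x$, we also have, for $0<t\le1$,

$$\int_0^T\pi g\,dx\le t^{-1}e^{K(1+|y|)}\int_0^t\pi g\,dx. \tag{S2}$$

We use the inequalities of Nikolskii, Markov and Chebyshev (DeVore and Lorentz, 1993). If $Q$ is a polynomial of degree at most $k\ge1$ and $I$ is an interval of length between 1 and 2, then

$$\sup_I|Q|\le Kk\|Q\|_{L^2(I)},\qquad \sup_I|Q'|\le Kk^2\sup_I|Q|,\qquad |Q(x)|\le e^{Kk\sqrt{\mathrm{dist}(x,I)}}\sup_I|Q|. \tag{S3}$$

## S2. Proof of Proposition 1

Write $H^2=\int(\sqrt{dP_1}-\sqrt{dP})^2$ for two laws of one observation. If $nH^2\le1/4$, the two samples are within total variation distance $1/2$. Every estimator then misses the slope by at least half the difference in slopes, with probability at least $1/4$, under one of the laws. We construct such pairs.

### S2.1 Two lemmas

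**Lemma S1.** *Suppose that two laws in the model have joint densities $g$ and $g_1$, outcome densities $f_Y$ and $f_{Y,1}$, and the same $\pi$, with $C\le\tau\le1$. The uncensored observations contribute at most $E\{\Delta(g_1/g-1)^2\}$ to $H^2$. The censored observations contribute at most*

$$2\|f_{Y,1}-f_Y\|_{L^1}+2E\big[\Delta(g_1/g-1)^2\{e^{K\tau(1+|Y|)}-1\}\big].$$

*Expectations are under the first law.*

*Proof.* The first bound follows from $|\sqrt a-1|\le|a-1|$. An observation censored at $t$ has density $D(y,t)$ with respect to $dy$ times the conditional law of $C$. Write $D_1-D=f_{Y,1}-f_Y-B$, where $B=\int_0^t(g_1-g)\,dx$. Inserting $\sqrt{(D-B)_+}$ between the two square roots gives

$$(\sqrt{D_1}-\sqrt D)^2\le2|f_{Y,1}-f_Y|+2B^2/D.$$

By the Cauchy–Schwarz inequality, $B^2/D\le(f_Y/D-1)\int_0^t(g_1-g)^2/g\,dx$. By (S1), $f_Y/D=\exp\int_0^t\lambda\,dx\le e^{K\tau(1+|y|)}$. Integrating over $t$ replaces $I(x\le t)$ by $\pi(x\mid y)$. ∎

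**Lemma S2.** *Let $I=[t,2]$ with $0\le t\le1$, let $r=\lceil s\rceil+1$, and let $k$ be large. Let $a\in\mathbb R$, and let $\mathcal L$ be a linear functional with $|\mathcal L(Q)|\le B\|Q\|_{L^2(I)}$ on polynomials of degree at most $k$. There is a polynomial $u$ such that:*

- *$\int_IQu=\mathcal L(Q)$ for all such $Q$;*
- *$u(t)=a$, $u(2)=0$, and the derivatives of orders $1,\dots,r$ vanish at both endpoints;*
- *$\sup_I|u^{(j)}|\le Kk^{2j}(kB+|a|)$ for $0\le j\le r+1$.*

*If $a=0$ or $t=0$, its extension by zero satisfies $\|u\|_s\le Kk^{2s}(kB+|a|)$.*

*Proof.* Map $I$ to $[-1,1]$. The polynomial $u_0$ of degree at most $k$ representing $\mathcal L$ has $L^2$ norm at most $KB$. By (S3), $|u_0^{(j)}|\le Kk^{2j+1}B$.

Add a combination of the Legendre polynomials $P_m$ with $m=2lk$ and $m=2lk+1$, for $l=1,\dots,r+1$. These are bounded by one and orthogonal to every $Q$. For either parity,

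$$k^{-2j}P_m^{(j)}(1)=k^{-2j}\frac{(m+j)!}{2^jj!\,(m-j)!}\longrightarrow\frac{(2l)^{2j}}{2^jj!},\qquad j=0,\dots,r.$$

The limit is an invertible Vandermonde matrix up to row scaling. Treating even and odd parts separately, we can therefore meet the conditions at both endpoints with coefficients of order $kB+|a|$. Markov's inequality gives the derivative bounds. Interpolation between consecutive derivatives gives the Hölder bound. ∎

### S2.2 Hiding a perturbation from the outcome distribution

Take $k=\lceil6\log n/\log\log n\rceil$. Suppose that two covariate laws on $[-1,T]$ share their first $k$ moments. For the same $\theta$, their outcome densities then differ in $L^1$ by at most

$$\sum_{j>k}K^j/\sqrt{j!}\le n^{-2}. \tag{S4}$$

This follows from the Hermite expansion $\phi_1(y-u)=\phi_1(y)\sum_j\mathrm{He}_j(y)u^j/j!$ and $\int|\mathrm{He}_j|\phi_1\le\sqrt{j!}$; see also Wu and Yang (2020).

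Fix $\theta_0$ in the interior of $\Theta$ and $f_0$ meeting (A2) strictly, and let $g_0$ be their joint density. Let $\chi$ be smooth with values in $[0,1]$, equal to one on $(-\infty,1]$ and zero on $[3/2,\infty)$. Let $\zeta=G\,I(|G|\le\log n)$, with $G$ standard normal.

Given $\theta_1$ and $\sigma_*\ge\sigma_1$, let $f^*$ be the density of

$$X^*=\{\alpha_0-\alpha_1+\beta_0X+(\sigma_*^2-\sigma_1^2)^{1/2}\zeta\}/\beta_1,$$

where $X\sim f_0$ is independent of $\zeta$. Given also $t\in(0,1]$ and a function $w$, put

$$f_1=\chi wf_0+(1-\chi)f^*+u. \tag{S5}$$

Here $u$ comes from Lemma S2 with $I=[t,2]$, $a=0$ and $\mathcal L(Q)=\int Q\chi(f^*-wf_0)$.

Then $f_1=wf_0$ on $[0,t]$ and $f_1=f^*$ beyond 2. The functions $f_1$ and $f^*$ have the same moments of orders $0,\dots,k$. Suppose that $f_1\ge0$ and that $f^*$ is supported in $[-1,T]$. By (S4), the outcome density under $(\theta_1,f_1)$ is then within $Kn^{-2}$ in $L^1$ of that under $(\alpha_0,\beta_0,\sigma_*^2,f_0)$.

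**Lemma S3.** *Let $f_0$ be Lipschitz, and suppose that $|\theta_1-\theta_0|$ and $\sup_{[0,2]}|w-1|$ are at most $n^{-\gamma}$ for a fixed $\gamma>0$. Take $t=1$ and $\sigma_*^2=\sigma_0^2+n^{-\gamma}$. Then $f_1$ is a density on $[0,T]$ and $\|f_1-f_0\|_0\le n^{-\gamma/3}$. Any two such constructions have outcome densities within $Kn^{-2}$ in $L^1$. If $f_0$ is infinitely differentiable and the first $\lceil s\rceil$ derivatives of $w$ tend to zero uniformly, then $\|f_1-f_0\|_s\to0$.*

*Proof.* We have $|X^*-X|\le e_n=Kn^{-\gamma/2}\log n$. So $f^*$ is bounded, is supported in $[-e_n,T]$, and is within $Ke_n$ of $f_0$ on $[e_n,\infty)$. In the smooth case the same bound holds for each derivative on $[1,\infty)$. By (S3), Lemma S2 applies with $B\le K^ke_n=n^{-\gamma/2+o(1)}$. The claims follow from (S5). ∎

### S2.3 The polynomial rates

From now until the end of Section S2, $f_0$ is infinitely differentiable. Let $\delta$ be $c_1$ times the claimed rate, with $c_1$ small. Take $\alpha_1=\alpha_0$, $\beta_1=(1-\delta)\beta_0$ and

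$$w(x)=\phi_{\sigma_0}(\beta_0x)/\phi_{\sigma_1}(\beta_1x).$$

Wherever $f_1=wf_0$,

$$\log\frac{g_1}{g_0}=\begin{cases}-\delta(y-\alpha_0)^2/\{2(1-\delta)\sigma_0^2\},&\text{if }\sigma_1^2=(1-\delta)\sigma_0^2,\\ -\delta\beta_0x(y-\alpha_0)/\sigma_0^2,&\text{if }\sigma_1=\sigma_0.\end{cases} \tag{S6}$$

Apply Lemma S3 with $\gamma=\varepsilon$, once to $(\theta_0,1)$ and once to $(\theta_1,w)$. Both resulting densities belong to $\mathcal F_s$.

For (i), use the first choice in (S6) and the mechanism

$$C=\tau I(|Y-\alpha_0|\le d),\qquad d=K_1p_n/\tau. \tag{S7}$$

If $K_1$ is a large constant and $d\le1$, the uncensored fraction lies between $p_n$ and $Kp_n$ under both laws. Lemma S1 gives

$$H^2\le K\delta^2\tau d^5+Kn^{-2}. \tag{S8}$$

Taking $\tau=1$ gives $nH^2\le Kc_1^2+o(1)$.

For (ii), use the second choice in (S6) and $C=\tau=K_1p_n$. Then $H^2\le K\delta^2\tau^3+Kn^{-2}$, so again $nH^2\le Kc_1^2+o(1)$.

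If $K_1p_n>1$, both rates are of order $n^{-1/2}$. In that case use no censoring, keep $f_0$ fixed, and change only the slope.

### S2.4 The rate $h_n^{s+2}$

Use the first choice in (S6) and the mechanism (S7), now with $\tau=k^{-2}$ and $\delta=c_1k^{-2s-4}$. Compare $(\theta_0,f_0)$ with (S5), taking $t=\tau$ and $\sigma_*=\sigma_0$. Then $X^*=\rho X+a_1\zeta$, where $\rho=(1-\delta)^{-1}$ and $a_1\le K\sqrt\delta$.

We need a sharp bound on $\mathcal L$. Put

$$\Psi(z,\rho)=E(Q\chi)(\rho X+z)=\rho^{-1}\int_z^\infty(Q\chi)(x)f_0\{(x-z)/\rho\}\,dx.$$

Differentiating this integral gives

$$|\Psi(0,\rho)-\Psi(0,1)|\le K\delta\sup_{[0,2]}|Q|,\qquad |\partial_z^2\Psi(z,\rho)|\le K\sup_{[-|z|,2]}(|Q|+|Q'|).$$

Since $E\zeta=0$ and $|w-1|\le K\delta$, Taylor's formula yields

$$|\mathcal L(Q)|\le K\delta\,E\Big\{(1+\zeta^2)\sup_{[-a_1|\zeta|,2]}(|Q|+|Q'|)\Big\}.$$

The last interval extends beyond $[\tau,2]$ by at most $Kk^{-2}(1+|\zeta|)$. By (S3), the supremum is at most $K\exp\{K(1+|\zeta|)^{1/2}\}k^3\|Q\|_{L^2[\tau,2]}$. Hence $B\le K\delta k^3$, and

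$$\|u\|_s\le K\delta k^{2s+4}=Kc_1.$$

The other terms in $f_1-f_0$ tend to zero in $\|\cdot\|_s$, because $\sqrt\delta\log n\to0$. Thus $f_1\in\mathcal F_s$ for small $c_1$. When $p_n\le n^{-1/5}$, (S8) gives

$$nH^2\le Kc_1^2np_n^5k^{-4s}+o(1)\le Kc_1^2+o(1).$$

As $k^{-2}\asymp h_n$, this proves the claimed rate.

### S2.5 The rate $h_n^s$ and Weibull censoring

Take $\sigma_1=\sigma_0$, $\delta=c_1k^{-2s}$ and $C=\tau=K_1p_n$. Compare $(\theta_0,f_0)$ with $(\theta_1,f_1)$, where

$$f_1(x)=(1-\delta)f_0\{(1-\delta)x\}+u(x).$$

Here $u$ comes from Lemma S2 with $I=[0,2]$, $\mathcal L=0$ and $a=\delta f_0(0)$. Then $\|f_1-f_0\|_s\le Kc_1$, so $f_1\in\mathcal F_s$ for small $c_1$. The rescaling leaves the law of $Y$ unchanged, and (S4) controls the effect of $u$.

By construction, $f_1(0)=f_0(0)$ and $u'(0)=0$. Therefore, for $x\le1$,

$$|g_1/g_0-1|\le K\delta(x+k^4x^2)e^{K|y|}.$$

Lemma S1 gives $H^2\le K\delta^2(\tau^3+k^8\tau^5)+Kn^{-2}$. If $p_n\le n^{-1/3}$, then $nH^2\le Kc_1^2+o(1)$. This completes (i) and (ii).

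Under (2), we have $\mathrm{pr}(\Delta=1)\asymp\tau$ and $E(\Delta X^je^{K|Y|})=O(\tau^{j+1})$ for each fixed $j$. So the same Hellinger bounds hold for the censoring time $\min(C,1)$. All moments of $C/\tau$ are bounded, so $n\,\mathrm{pr}(C>1)\to0$ when $\tau\le Kn^{-\varepsilon}$. Replacing $\min(C,1)$ by $C$ therefore changes the law of the sample by $o(1)$ in total variation. This proves (iii). ∎

## S3. Proof of Theorem 1: Rates of the combined estimator

### S3.1 Error of the weighted likelihood estimator

Let $S_j(x)=b^{-1}\int_{B_j}\pi D\,dy$, so that $ER_j^0(x)=n_0bS_j(x)$. With probability tending to one uniformly over the model, all first-half outcomes satisfy $|Y|\le K\sqrt{\log n}$ and

$$\tfrac12n_0bS_j(x)-\log^2n\le R_j^0(x)\le2n_0bS_j(x)+\log^2n$$

for all $j$ and $x$. This follows from Bernstein's inequality, a union bound over the bins and $O(n)$ quantiles in each, and monotonicity in $x$. We condition on a first half with these properties. Then

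$$S_j/2-Kn^{-2/5}\le\omega_j\le4S_j,\qquad n_0bS_j(x)\ge n^{1/10}/4\ \text{ whenever }\omega_j(x)>0. \tag{S9}$$

Put $q=f_Y(i)$. Let $\kappa$ denote any factor of the form $\exp\{K(1+|i|^{3/2})\}$; it may change from line to line. Then

$$\kappa\le\exp\{K(\log n)^{3/4}\},\qquad \kappa q\le K. \tag{S10}$$

On the retained bins and for $x\le1$, both $g$ and $D$ lie in $[q/\kappa,\kappa q]$, and $\omega_j\le\kappa q$.

For a family of bounded functions $u=(u_j)$, define

$$\widehat{\mathbb P}u=\frac1q\sum_j\frac{n_j}{n_0}\int_0^1\omega_ju_j\,d\widehat F_j,\qquad \mathbb Pu=\frac1q\sum_jb\int_0^1\omega_j(x)u_j(x)g(y_j,x)\,dx.$$

Let $R_j(x)$ be the second-half risk count. Let $\mathcal E$ be the event that $R_j(x)>0$ whenever $\omega_j(x)>0$. By (S9), $\mathrm{pr}(\mathcal E)\to1$.

**Lemma S4.** *If $u$ does not depend on the second half, then $E\{I_{\mathcal E}(\widehat{\mathbb P}u-\mathbb Pu)^2\}\le\kappa n^{-1}\mathbb Pu^2$.*

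*Proof.* Condition on the bin memberships, and consider times at which $\omega_j>0$. In the filtration of the observed exit times and indicators, the onset count in bin $j$ has intensity $R_j\bar\lambda_j$, where

$$\bar\lambda_j(x)=\frac{\int_{B_j}\pi g\,dy}{\int_{B_j}\pi D\,dy}=\lambda(x\mid y_j)\{1+O(\kappa b)\}.$$

Let $\mathcal M_j$ be its martingale and $\bar F_j$ the distribution function with hazard $\bar\lambda_j$. Put

$$U_j(x)=\{1-\bar F_j(x)\}^{-1}\int_x^1\omega_ju_j\,d\bar F_j .$$

Since $\omega_j$ is nonincreasing, $U_j(x)^2\le\kappa\,\omega_j(x)\int_0^1\omega_ju_j^2$. Integration by parts of $(1-\widehat F_j)U_j$ gives, on $\mathcal E$,

$$\int\omega_ju_j\,d\widehat F_j-U_j(0)=\int\{1-\widehat F_j(x-)\}(\omega_ju_j-U_j)\frac{I(R_j>0)}{R_j}\,d\mathcal M_j .$$

The right sides are centered and conditionally independent across bins. A binomial variable $R$ satisfies $E\{I(R>0)/R\}\le2/ER$. Hence

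$$E\Big\{\frac{n_j^2}{n_0^2}\frac{I(R_j>0)}{R_j}\Big\}\le\frac{2\,\mathrm{pr}(Y\in B_j)^2}{n_0bS_j}\le\frac{\kappa q^2b}{n\omega_j}.$$

The martingale terms in $\widehat{\mathbb P}u$ thus have total variance at most $\kappa n^{-1}\sum_jb\int\omega_ju_j^2\le\kappa n^{-1}\mathbb Pu^2$.

The remaining term, $q^{-1}\sum_j(n_j/n_0)U_j(0)$, is a sample mean. Its variance obeys the same bound because $\omega_j\le\kappa q$. Moreover,

$$\mathrm{pr}(Y\in B_j)\,d\bar F_j(x)=b\,g(y_j,x)\{1+O(\kappa b)\}\,dx.$$

Its squared bias is therefore at most $\kappa b^2(\mathbb P|u|)^2\le\kappa n^{-1}\mathbb Pu^2$. ∎

For each $x$, give $y_j$ probability proportional to $\omega_j(x)g(y_j,x)$. Let $\xi^c$ be $\xi$ centered under these probabilities, and let $\Gamma(x)$ be its covariance. Then $\mathbb P\xi^c=0$, and

$$\Sigma=\mathbb P\xi^c\xi^{c{\rm T}}=\mathbb P\Gamma$$

lies between $\Omega/\kappa$ and $\kappa\Omega$. For bounded $v$ we have $|v^{\rm T}\xi^c|\le K(1+|i|)$, so exponential tilting changes variances by at most a factor $\kappa$. Taylor's formula at the true $\eta$ gives

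$$q^{-1}\{\ell(\eta+v)-\ell(\eta)\}\le v^{\rm T}\widehat{\mathbb P}\xi^c-\kappa^{-1}v^{\rm T}(\widehat{\mathbb P}\Gamma)v. \tag{S11}$$

Fix $M\ge1$ and put $A=\Sigma+(M\kappa_1/n)I_3$, where $\kappa_1$ is a sufficiently large factor of the same form as $\kappa$. Apply Lemma S4 entrywise. Since $\|\Gamma\|\le\kappa$ and $\mathrm{tr}(A^{-1}\Sigma)\le3$,

$$E\,I_{\mathcal E}|A^{-1/2}\widehat{\mathbb P}\xi^c|^2\le\frac\kappa n,\qquad E\,I_{\mathcal E}\|A^{-1/2}(\widehat{\mathbb P}\Gamma-\Sigma)A^{-1/2}\|_F^2\le\frac{\kappa}{M\kappa_1}\le\frac1{4M},$$

where $\|\cdot\|_F$ is the Frobenius norm. So, with probability at least $1-2/M-o(1)$,

$$|A^{-1/2}\widehat{\mathbb P}\xi^c|^2\le M\kappa/n,\qquad \widehat{\mathbb P}\Gamma\ge A/2-(M\kappa_1/n)I_3 .$$

The left side of (S11) is nonnegative at the bounded vector $v=\widehat\eta-\eta$. Thus $v^{\rm T}Av\le M\kappa/n+\kappa(Mv^{\rm T}Av/n)^{1/2}$, which implies

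$$(\widehat\eta-\eta)^{\rm T}\Omega(\widehat\eta-\eta)\le M\kappa/n. \tag{S12}$$

### S3.2 The censoring rate bounds $\Omega$ from below

**Lemma S5.** *Let $A>0$ and $0<t\le1$. Suppose that $\omega_j(x)\ge Aw_j$ for $x\le t$, where $0\le w_j\le1$ and $\mu=\sum_jbw_j\ge8b$. Then*

$$v^{\rm T}\Omega v\ge\kappa^{-1}At^3(\mu^3v_1^2+\mu^5|v|^2).$$

*Proof.* Let $Y_1,Y_2$ be independent and equal to $y_j$ with probability $bw_j/\mu$. Put $\bar Y=(Y_1+Y_2)/2$ and $v_*=v_2+v_1t/2$. Writing each variance as half an expected squared difference and integrating over $x\le t$,

$$v^{\rm T}\Omega v\ge\frac{A\mu}2E\Big[(Y_1-Y_2)^2\Big\{\frac{t^3v_1^2}{12}+t(v_*-v_3\bar Y)^2\Big\}\Big].$$

Any interval of length $\mu/8$ has $Y_1$-probability at most $1/4$. So $|Y_1-Y_2|\ge\mu/16$ with probability at least $3/4$. Likewise, $\bar Y$ avoids any given interval of length $\mu/16$ with probability at least $3/4$.

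Outside one such interval, $|v_*-v_3y|\ge\mu(|v_*|+|v_3|)/\kappa$ on $[i-1,i+2)$. Indeed, if $|v_*|\ge2(|i|+2)|v_3|$ this holds everywhere. Otherwise, remove the interval centered at $v_*/v_3$. Therefore

$$v^{\rm T}\Omega v\ge\kappa^{-1}A\{\mu^3t^3v_1^2+\mu^5t(v_*^2+v_3^2)\}.$$

The claim follows because $\mu\le3$ and $t\le1$. ∎

Now let $p=p_n\ge n^{-1/3}$. By (S1), (S2) and (S9),

$$\mathrm{pr}(\Delta=1,\ l\le Y<l+1)\le e^{K(1+|l|)}(m_l+n^{-2/5}).$$

Summing over $|l|\le K\sqrt{\log n}$ gives $\sum_le^{K(1+|l|)}m_l\ge p/2$. Our choice of $i$ then yields $m_i\ge p/\kappa$. Put $p'=p/(\kappa q)$ with $\kappa$ large enough for the integral bounds below. By (S10), $p'/b\to\infty$.

*Any mechanism.* Take $A=\kappa q$, $w_j=\omega_j(t)/A$ and $\mu(t)=\sum_jbw_j$, so that $\int_0^1\mu\ge p'$. Since $\int_0^1t^{-3/5}dt=5/2$, some $t$ satisfies $t^{3/5}\mu(t)\ge2p'/5$. Since $\int_0^{1/n}\mu\le p'/2$, some $t$ satisfies $t\mu(t)\ge p'/(2\log n)$. Lemma S5, applied at these two times, gives

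$$\lambda_{\min}(\Omega)\ge\frac{p^5}{\kappa q^4},\qquad \Omega_1\ge\frac{p^3}{\kappa\log^3n}. \tag{S13}$$

*Monotone mechanisms.* Suppose that $\pi$ is nondecreasing in $y$, and put $\pi_*(x)=\pi(x\mid i+1)$. In the other case use $\pi(x\mid i)$ and the interval $[i-1,i)$ below.

On $[i,i+1)$ we have $\omega_j\le\kappa q\pi_*$, so $\int_0^1\pi_*\ge p'$. The set where $t\ge p'/4$ and $\pi_*(t)\ge p'/4$ carries at least $p'/2$ of this integral. Because $\int_{p'/4}^\infty t^{-3}dt=8/p'^2$, some $t$ in that set has $t^3\pi_*(t)\ge p'^3/16$.

For $x\le t$ and bins in $[i+1,i+2)$, we have $S_j(x)\ge q\pi_*(t)/\kappa$, which is much larger than $n^{-2/5}$. By (S9), Lemma S5 applies with $A=q\pi_*(t)/\kappa$ and $\mu=1$. Hence

$$\lambda_{\min}(\Omega)\ge p^3/(\kappa q^2). \tag{S14}$$

### S3.3 Information in the outcomes alone

**Lemma S6.** *Let $k\to\infty$. Suppose that the first $k$ moments of $Y$ under two members $(\theta_1,f_1)$ and $(\theta_2,f_2)$ of $\Theta\times\mathcal F_s$ differ by at most $k^{-2k}$. Then, uniformly over such pairs,*

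$$\sigma_1^2-\sigma_2^2=O(k^{-2s-4}),\qquad \alpha_1-\alpha_2=O(k^{-2s-2}),\qquad \frac{f_1(0)}{\beta_1}-\frac{f_2(0)}{\beta_2}=O(k^{-2s}).$$

*Proof.* It suffices to treat an arbitrary sequence of pairs, and we may pass to subsequences. Assume $\sigma_2\ge\sigma_1$. Rescale $Y$ by a fixed constant so that $U_l=\beta_lX_l\le1/2$, where $X_l\sim f_l$. The densities $\varphi_l$ of $U_l$ are bounded above, and bounded below on a fixed interval $[0,c]$.

Put $a=\alpha_2-\alpha_1$, $v=(\sigma_2^2-\sigma_1^2)^{1/2}$ and $\zeta=a+vG$, with $G$ an independent standard normal variable. For polynomials $Q$ of degree at most $k$ that are uniformly bounded on $[0,1]$,

$$EQ(U_1)-EQ(U_2+\zeta)=O(k^{-k}). \tag{S15}$$

To see this, put $Q^*(y)=EQ(y-\alpha_1+\sqrt{-1}\,\sigma_1G)$. The two terms in (S15) are the expectations of $Q^*(Y)$ under the two laws. The coefficients of $Q$ are at most $K^k$, so those of $Q^*$ have absolute sum at most $K^kk^{k/2}$.

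We use the Fejér polynomial $F_m(t)=t^{-1}\sin^2\{m\arcsin(\sqrt t/m)\}$. It has degree $m-1$, positive real zeros, and $F_m(0)=1$. It satisfies

$$0\le F_m(t)\le\min(1,1/t)\ \text{ on }[0,m^2],\qquad |F_m(z)|\le F_m(-|z|)\le e^{2\sqrt{|z|}}\ \text{ on }\mathbb C. \tag{S16}$$

It converges locally uniformly to $F(t)=t^{-1}\sin^2\sqrt t$.

*Step 1: $d=\max(|a|,v)$ tends to zero.* Along a subsequence, $(a,v)\to(\bar a,\bar v)$ and $\varphi_l\to\bar\varphi_l$ in the weak-star topology. By (S15), the limiting laws have equal moments, and hence equal Laplace transforms:

$$\int_0^\infty e^{-zt}\bar\varphi_1(t)\,dt=e^{-z\bar a+z^2\bar v^2/2}\int_0^\infty e^{-zt}\bar\varphi_2(t)\,dt,\qquad z>0. \tag{S17}$$

Both integrals are of exact order $1/z$ as $z\to\infty$. This forces $\bar a=\bar v=0$.

*Step 2: $d=O(k^{-2})$.* Suppose instead that $k^2d\to\infty$. Along a subsequence, $(a,v)/d\to(\bar a,\bar v)\ne0$, and $\varphi_l(d\,\cdot)$ has a weak-star limit $\bar\varphi_l$ with $c\le\bar\varphi_l\le K$ on $[0,\infty)$.

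Fix $z>0$ and an integer $r\ge2$. Put $m=\lfloor\{3z/(rd)\}^{1/2}\rfloor$ and $Q(t)=F_m(m^2t)^r$, whose degree is $o(k)$. Divide (S15) by $d$. The event $|\zeta|>1/2$ has probability at most $e^{-c/d^2}$, so it is negligible by (S16) and the Cauchy–Schwarz inequality. On its complement, (S16) provides domination. We obtain

$$\int_0^\infty F(3zt/r)^r\bar\varphi_1(t)\,dt=\int_0^\infty E\big[F\{3z(t+\bar a+\bar vG)/r\}^r\big]\bar\varphi_2(t)\,dt.$$

Now $F(t)=1-t/3+O(t^2)$ near zero. Also $F(t)\le(1+ct)^{-1}$ for $t\ge0$ and $F(t)\le e^{|t|/3}$ for $t<0$. Letting $r\to\infty$ gives (S17) by dominated convergence, which contradicts $(\bar a,\bar v)\ne0$. This proves the lemma for $s=0$.

*Step 3: $d=o(k^{-2})$ if $s>0$.* Put $J=\lceil s\rceil$, $r=2J+6$, $m=\lfloor k/(2r)\rfloor$ and $h=m^{-2}$. Write $\zeta/h=a_*+v_*G$; the coefficients are bounded by Step 2. We apply (S15) to $Q(t)=\psi(t/h)$, for two kinds of polynomial:

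$$\psi=PF_m^r,\quad \deg P\le J+1,\qquad\text{and}\qquad \psi(t)=-\frac d{dt}\{t^2F_m(t/M)^r\}.$$

Here $P$ and $M\ge1$ are fixed. By (S16) and the Markov and Cauchy inequalities, both kinds are bounded by $K(1+t)^{-J-2}$ on $[0,m^2]$ and by $Ke^{K\sqrt{|t|}}$ everywhere.

Let $\varphi_{lj}$ be the Taylor coefficients of $\varphi_l$ at zero. For $|u|\le m^2/2$, the Hölder condition gives

$$h^{-1}E\psi(U_l/h+u)=\sum_{j<J}\varphi_{lj}h^j\int_u^{m^2}(t-u)^j\psi(t)\,dt+O\big(h^se^{K\sqrt{|u|}}\big). \tag{S18}$$

We use this with $u=0$ for $l=1$ and $u=\zeta/h$ for $l=2$. The event $|\zeta|>1/2$ is again negligible.

Take the second kind of $\psi$, with $M>\sup|a_*|$. At any limit point $(\bar a,\bar v)$ of $(a_*,v_*)$, (S15) and (S18) give

$$E\big[(\bar a+\bar vG)^2F\{(\bar a+\bar vG)/M\}^r\big]=0.$$

The function $F$ is nonnegative, has isolated zeros, and is positive on $(-\infty,1]$. Hence $\bar a=\bar v=0$.

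*Step 4: the rates.* Take $\psi=PF_m^r$ and expand the integrals in (S18) about $u=0$. Use a second-order expansion for $j=0$ and a first-order expansion for $j\ge1$, where there is an extra factor $h^j$. Since $a_*,v_*\to0$, this gives

$$\sum_{j<J}(\varphi_{2j}-\varphi_{1j})h^j\int_0^{m^2}t^j\psi\,dt-\varphi_{20}\Big\{a_*\psi(0)+\frac{v_*^2}2\psi'(0)\Big\}=O(h^s)+o(|a_*|+v_*^2).$$

The choices $P=1,t,\dots,t^{J+1}$ give $J+2$ linear equations in the quantities $(\varphi_{2j}-\varphi_{1j})h^j$, $\varphi_{20}a_*$ and $\varphi_{20}v_*^2$.

Their matrix has an invertible limit. Indeed, suppose that $\psi=PF^r$ has $\psi(0)=\psi'(0)=0$ and $\int_0^\infty t^j\psi=0$ for $j<J$. Then $P=t^2P_1$ with $\deg P_1<J$, and $\int_0^\infty t^2P_1^2F^r=0$, so $P=0$.

As $\varphi_{20}\ge c$, it follows that $|\varphi_{20}-\varphi_{10}|+|a_*|+v_*^2=O(h^s)$. Since $\varphi_{l0}=f_l(0)/\beta_l$, $a=ha_*$ and $v=hv_*$, these are the claimed bounds. ∎

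Take $k=\lfloor\log n/(10\log\log n)\rfloor$. For $j\le k$, we have $EY^{2j}\le(Kk)^k\le n^{1/10+o(1)}$. By Chebyshev's inequality, the true law meets the moment condition of Section 3.2 with probability tending to one. Since $2n^{-1/4}\le k^{-2k}$, Lemma S6 then gives

$$|\widetilde\sigma^2-\sigma^2|\le Kh_n^{s+2},\qquad |\widetilde\alpha-\alpha|\le Kh_n^{s+1},\qquad |\widetilde f(0)/\widetilde\beta-f(0)/\beta|\le Kh_n^s. \tag{S19}$$

### S3.4 Combining the estimators

Suppose that $s>0$ and $p_n\ge n^{-1+\varepsilon}$. We first bound the error of $\widehat f(0)$. With probability tending to one, only the $n^{o(1)}$ intervals within $|y|\le K\sqrt{\log n}$ are occupied. By (S2), one of them has at least $n^{\varepsilon-o(1)}$ expected observed onsets by time $d_n$. So the selected interval has at least $n^{\varepsilon/2}$ expected onsets with probability tending to one.

For each such interval, all three sums in $\widehat f(0)$ have relative variance at most $n^{-\varepsilon/2+o(1)}$. For the follow-up sum, this uses $\lambda\le K(1+|y|)$. Chebyshev's inequality and a union bound put all these sums within a factor $1\pm n^{-\varepsilon/8}$ of their means.

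Expected onsets divided by expected follow-up is an average of $\lambda$ over $B\times[0,d_n]$. It therefore equals

$$\frac{f(0)\phi_\sigma(y_B-\alpha)}{f_Y(y_B)}\{1+O(d_n^{\min(s,1)}\log n)\}.$$

The third sum has mean $nd_nf_Y(y_B)\{1+O(d_n\log n)\}$. By (S19), replacing $(\alpha,\sigma)$ with $(\widetilde\alpha,\widetilde\sigma)$ causes relative error $O(h_n^{s+1}\log n)=o(h_n^s)$. Thus, with probability tending to one,

$$|\widehat f(0)-f(0)|\le Kh_n^s. \tag{S20}$$

Now consider (4). Whenever its first line is used, (S10) and (S12) make the error smaller than every power of $h_n$. Whenever the second is used, the same holds for $\widehat\eta_1-\eta_1$, so the error is of order $h_n^{s+2}$ by (S19). The third line has error of order $h_n^s$ by (S19) and (S20), or by truncation if $s=0$. This proves the rate $h_n^s$.

If $p_n\ge n^{-1/3+\varepsilon}$, then (S13) excludes the third line, which proves the rate $h_n^{s+2}$. If $p_n\ge n^{-1/5+\varepsilon}$, then (S13) selects the first line, and

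$$|\widehat\eta-\eta|^2\le M\kappa q^4/(np_n^5)\le KM/(np_n^5).$$

For monotone mechanisms with $p_n\ge n^{-1/3+\varepsilon}$, (S14) gives the bound $KM/(np_n^3)$ in the same way. All probability bounds are uniform over the model, and $\eta_1/\eta_3$ is Lipschitz on the parameter set. This proves Theorem 1. ∎

For a categorical $Z$, use half of the sample to select the stratum with the most observed onsets. Since $np_n\to\infty$, its uncensored fraction is at least $cp_n$ with probability tending to one. Apply (4) to that stratum in the other half, with $\varepsilon/2$ in place of $\varepsilon$. For the lower bounds, take $Z$ independent of $(Y,X,C)$ and $\beta_Z=0$.

## S4. Proof of Theorem 2: Efficiency under short follow-up

### S4.1 A reduction

Replace $C$ by $\min(C,n^{-\varepsilon})I(|Y|\le M_n)$. By (B1) and (S1), this changes the sample with probability tending to zero, uniformly over $\mathcal N_n$. Note that

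$$v^{\rm T}J_nv=\min_{a(\cdot)}E\big[\Delta\{v^{\rm T}\xi-a(X)\}^2\big].$$

After truncation the minimizer is bounded by $KM_n^2|v|$, so truncation changes $J_n$ by $o(M_n^4/n)$. By (B2), this is a relative change of $o(1)$ in every direction.

Also, $g/g_0\to1$ uniformly over $\mathcal N_n$, $|y|\le M_n$ and $x\le1$. So computing $J_n$ at any point of $\mathcal N_n$ is another relative change of $o(1)$. We work with the truncated mechanism and put

$$\xi^c(y,x)=\xi(y,x)-E(\xi\mid X=x,\Delta=1),$$

with zero centering where no onset can be observed. On the observed region, $|\xi^c|\le KM_n^2$.

### S4.2 The lower bound

Compute all quantities at $(\theta_0,f_0)$, and let $v_n=(nJ_n)^{-1}\dot\beta/V_n(\theta_0)^{1/2}$. Then $nv_n^{\rm T}J_nv_n=1$ and $|v_n|\le Kn^{-\varepsilon/2}$.

For fixed $u\in\mathbb R$, let $\theta_u$ correspond to $\eta_0+uv_n$. By (3), there is a function $w_u$ such that $\theta_u$ and $w_uf_0$ give the joint density

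$$g_u=g_0\exp(uv_n^{\rm T}\xi^c),\qquad 0\le x\le2.$$

It satisfies $|w_u-1|\le n^{-\varepsilon/3}$. Lemma S3, with $\gamma=\varepsilon/3$, gives a member of $\mathcal N_n$ that has this joint density for $x\le1$. Let $P_u$ be its observed-data law.

By Lemma S1, censored observations contribute at most

$$Kn^{-1}+Ku^2\{\exp(Kn^{-\varepsilon}M_n)-1\}\to0$$

to $nH^2(P_u,P_0)$. The variable $\Upsilon=\Delta v_n^{\rm T}\xi^c$ has $E\Upsilon=0$, $nE\Upsilon^2=1$ and $\sup|\Upsilon|\to0$. On uncensored observations, $dP_u/dP_0=e^{u\Upsilon}$. Hence

$$n\int\big\{\sqrt{dP_u}-(1+u\Upsilon/2)\sqrt{dP_0}\big\}^2\to0.$$

The standard expansion under quadratic mean differentiability (van der Vaart, 1998, proof of Theorem 7.2) shows that the sample log-likelihood ratio is $u\sum_j\Upsilon_j-u^2/2+o_p(1)$. Lindeberg's theorem gives $\sum_j\Upsilon_j\to_d\mathrm{Normal}(0,1)$.

Since $\beta=\eta_1/\eta_3$, we have $\beta_u-\beta_0=uV_n(\theta_0)^{1/2}\{1+o(1)\}$. By (B2), this change in $\beta$ moves $V_n^{1/2}$ by at most $Kn^{-\varepsilon/2}|\beta_u-\beta_0|$. So $V_n(\theta_u)/V_n(\theta_0)\to1$.

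The Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the local minimax risk below by the minimax risk for estimating $u$ from one $\mathrm{Normal}(u,1)$ observation. That risk is $E\,l(|G|)$, which proves (i).

### S4.3 Estimation of the offset

Fix any sequence in $\mathcal N_n$. Use the counting process filtration in which all $(Y_j,C_j)$ are known at time zero. Then $N_j$ has intensity $\lambda_j(x)=I(W_j\ge x)\lambda(x\mid Y_j)$. Time integrals below run over $[0,n^{-\varepsilon}]$.

Put $\Lambda_j(x)=\int_0^x\lambda_j$. For participants at risk, define the predictable relative error of the offset by

$$1+e_j(x)=\frac{f_Y(Y_j)}{\widehat f_Y(Y_j)}\exp\{\widehat\Lambda_j(x)-\Lambda_j(x)\}.$$

We show that

$$\int\sum_j\lambda_je_j^2\,dx\to_p0. \tag{S21}$$

The kernel estimate has bias $O(b_1^r)=O(n^{-2})$. Put $\mu_j=nb_1f_Y(Y_j)$. By Bernstein's inequality, with probability tending to one,

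$$nb_1|\widehat f_Y(Y_j)-f_Y(Y_j)|\le(\sqrt{\mu_j}+\log n)\log n$$

for all $|Y_j|\le M_n$. Use this bound when $\mu_j\ge16\log^2n$, and use $\widehat f_Y\ge1/(nb_1)$ otherwise. In both cases,

$$\{f_Y(Y_j)/\widehat f_Y(Y_j)-1\}^2\le K\log^6n/\mu_j.$$

Since $E\sum_jI(|Y_j|\le M_n)/\mu_j=2M_n/b_1$, these squared errors sum to $o_p(n^{2\varepsilon/3})$.

For fixed $x$, $1/\lambda(x\mid y)$ is the Laplace transform in $y$ of a positive measure on a fixed compact set. So $|\partial_y^r\lambda|\le K\lambda\le KM_n$, and the piecewise polynomials approximate $\lambda$ within $KM_nn^{-2}$. Before truncation, the vector $(\widehat\Lambda_j-\Lambda_j)_j$ thus has drift of Euclidean norm at most $KM_nn^{-3/2}$.

For its martingale part, use Doob's inequality and $\sum_{j,l}\Pi_{jl}^2=\mathrm{tr}\,\Pi\le KM_n/b_1$. The expected supremum of the squared norm is at most $KM_n^2n^{-\varepsilon}/b_1\to0$. Truncation cannot increase the error, because $0\le\Lambda_j\le1$.

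It follows that the sum of $e_j^2$ over the risk set is $o_p(n^{2\varepsilon/3})$, uniformly in $x$. As $\lambda_j\le KM_n$, this proves (S21).

### S4.4 Asymptotic normality

Compute $J_n$ and $\xi^c$ at the true parameter. Put $\zeta_j(x)=(nJ_n)^{-1/2}\xi^c(Y_j,x)$, so that $|\zeta_j|\le z_n=KM_n^2n^{-\varepsilon/2}\to0$ on the risk set. For each $x$, $E(\lambda_j\zeta_j)=0$. Also

$$\int\sum_j\lambda_j\zeta_j\zeta_j^{\rm T}dx\to_pI_3, \tag{S22}$$

because the independent positive semidefinite summands have total mean $I_3$ and norms at most $z_n^2$.

At the true $\eta$, the partial likelihood weights are proportional to $\lambda_j(1+e_j)$. Let $\bar\zeta(x)$ and $\Gamma(x)$ be the mean and covariance of $\zeta_j$ under these weights. Put $S=\sum_j\lambda_j$, $m=ES$ and $U=\sum_j\lambda_j\zeta_j$. Then $S\bar\zeta=U+\sum_j\lambda_je_j(\zeta_j-\bar\zeta)$, so

$$S|\bar\zeta|^2\le2|U|^2/S+8z_n^2\sum_j\lambda_je_j^2 .$$

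Considering $S\ge m/2$ and $S<m/2$ separately, and using $|U|\le z_nS$, we find

$$|U|^2/S\le2\{|U|^2+z_n^2(S-m)^2\}/m .$$

The right side has expectation at most $Kz_n^2M_n$. With (S21), this gives

$$\int S|\bar\zeta|^2dx\to_p0. \tag{S23}$$

The normalized score is $\sum_j\int(\zeta_j-\bar\zeta)\,dN_j$. Its compensator is $-\int\sum_j\lambda_je_j(\zeta_j-\bar\zeta)\,dx$, which tends to zero by (S21)–(S23) and the Cauchy–Schwarz inequality. Its martingale part has predictable variation tending to $I_3$ and jumps at most $2z_n$. By the martingale central limit theorem (Andersen and others, 1993, Section II.5), the score converges to $\mathrm{Normal}(0,I_3)$.

The normalized information is $\sum_j\int\Gamma\,dN_j$, with compensator $A=\int\Gamma S\,dx$. By (S21)–(S23),

$$\int\Gamma\sum_j\lambda_j(1+e_j)\,dx=\int\sum_j\lambda_j(1+e_j)(\zeta_j-\bar\zeta)(\zeta_j-\bar\zeta)^{\rm T}dx\to_pI_3.$$

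The left side differs from $A$ by $o_p(1)(z_n^2\,\mathrm{tr}A)^{1/2}$, so $A\to_pI_3$. The martingale part of the information has predictable variation at most $z_n^2\,\mathrm{tr}A$, so the information also tends to $I_3$.

Since $z_n\to0$, moving $\eta$ by $(nJ_n)^{-1/2}u$ with $u$ bounded changes the information by a factor $1+o(1)$. By concavity, the maximizer $\widehat\eta$ therefore satisfies

$$(nJ_n)^{1/2}(\widehat\eta-\eta)\to_d\mathrm{Normal}(0,I_3).$$

The exact identity $\widehat\beta_{\rm Cox}-\beta=\dot\beta^{\rm T}(\widehat\eta-\eta)/(\sigma^2\widehat\eta_3)$ gives the limit in (ii). The estimated variance is consistent in ratio, by the convergence of the information and the bound on changes in $V_n^{1/2}$ from Section S4.2.

For (iii), the normalized conditional likelihood score is $\sum_j\Delta_j\zeta_j(W_j)$. Its terms are independent, centered and bounded by $z_n$, and its covariance is $I_3$. The normalized information has mean $I_3$ and positive semidefinite terms bounded by $z_n^2$. The same concavity argument applies.

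If the original mechanism is free of $y$, this criterion is the normal complete case log-likelihood, apart from constants and the restriction $|y|\le M_n$. Near $\eta_0$, that restriction changes the criterion and its first two derivatives by $O(ne^{-cM_n^2})$, which is smaller than every power of $1/n$. So least squares has the same limit. ∎
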